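# Unmixed by a Fold: Identifiability of Nonlinear ICA with Generic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonlinear Independent Component Analysis (ICA) in its classical form: $k$ independent sources with unknown densities, $k$ observed mixtures, and no side information. We prove that this model is identifiable when the mixing function is a Multi-Layer Perceptron (MLP) with generic weights and at least $k+2$ neurons in its first hidden layer. The result holds at every depth, for activations including tanh, sigmoid, softplus, SiLU, Mish, and GELU. Any network of no greater depth that generates the same distribution from independent sources differs from the true one by an affine map, whatever its widths and weights. If at most one source is Gaussian, the sources are determined up to order, scale, and shift, as in linear ICA. The depth bound cannot be raised by one. The proof combines functional transcendence with an analysis of the complex folds of the network.

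## 1 Introduction

Independent component analysis seeks to recover independent sources $s_1,\dots,s_k$ from the distribution of a mixture $x=f(s)\in\mathbb R^k$. For linear $f$, this is possible as soon as at most one source is Gaussian (Comon, 1994). For unrestricted smooth $f$, it is impossible (Hyvärinen & Pajunen, 1999). This fact underlies the known obstructions to unsupervised disentanglement (Locatello et al., 2019).

A long-standing problem is to find classes of mixing functions that are both expressive and *identifiable* (Taleb & Jutten, 1999; Buchholz et al., 2022). MLPs are the obvious candidate, and have been used for source separation since the 1990s (Burel, 1992; Lappalainen & Honkela, 2000; Almeida, 2003). Their success was initially attributed to smoothness, but smoothness alone is insufficient (Jutten et al., 2004). To our knowledge, it has remained open whether being a finite network is sufficient when the source densities are unknown and there are only $k$ mixtures. In this setting the data fill an open set, so there is no lower-dimensional data manifold to exploit. Moreover, each model comes with $k$ arbitrary functions, its source densities.

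We answer the question affirmatively. Our results hold for almost all weights of an MLP whose first hidden layer has at least $k+2$ neurons.

**Rigidity:** If two ICA models generate the same data, their log-Jacobians differ by a sum of univariate functions of the sources. We prove that this equation, on any open set, forces a competing network of no greater depth to be an affine reparametrization of the true one (Theorem 4.1). The competitor need not be generic, and its widths are unrestricted.

**Identifiability:** We deduce that nonlinear ICA with such a mixing has exactly the ambiguities of linear ICA (Theorem 4.2). The exceptional set of weights does not depend on the source densities. The conclusion fails if the competitor is allowed one more layer (Example 4.3).

Since MLPs approximate every smooth map, this gives an identifiable class of mixing functions that is dense among all of them.

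## 2 Related Work

**Identifiable function classes.** Most positive results on nonlinear ICA use temporal structure or auxiliary variables (Hyvärinen et al., 2019; Khemakhem et al., 2020). Without these, identifiability is known for post-nonlinear mixtures (Taleb & Jutten, 1999), conformal maps (Buchholz et al., 2022), and maps with suitably sparse Jacobians (Zheng et al., 2022). Each of these classes imposes a structure that a generic fully connected network lacks.

**Deep generative models.** The closest results restrict the sources or add observed coordinates. Kivva et al. (2022) obtain affine identifiability for piecewise affine decoders with Gaussian mixture priors. Ahuja et al. (2023) allow general priors for polynomial decoders, but need at least as many outputs as there are monomials. Isomura & Toyoizumi (2018) separate neural mixtures approximately, in a high-dimensional regime. Manring & Huang (2026) treat real analytic mixings, a larger class than ours, for Laplace-like sources whose densities have kinks. We need no parametric prior, no kinks, and no additional outputs.

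**Algebraic methods.** Recovering weights from the input-output map (Fefferman, 1994) is a different problem, since our inputs are hidden. From the algebraic literature on that problem we borrow the practice of certifying a generic rank condition at a single, specially built network (Kileel et al., 2019; Shahverdi et al., 2025). Our transcendence bounds follow Ax (1971). See Blázquez-Sanz et al. (2021) for generalizations, and Marcotte & Bruna (2026) for a use of Ax's theorem for attention networks. Sums of univariate functions are studied in web geometry (Pereira & Pirio, 2015). From there we take Abel's elimination method and the principle that such sums become singular only along level sets of their arguments.

## 3 Background

### 3.1 Networks and Activations

Fix $k\ge2$ and widths $\mathbf d=(d_0,\dots,d_L)$ with $d_0=d_L=k$.

**Definition 1.** The *MLP* of depth $L$ with activation $\sigma$ and parameters $\theta=(W_l,b_l)_{l=1}^L$ is the map $f=p^L$, where
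$$p^1(z)=W_1z+b_1,\qquad p^{l+1}(z)=W_{l+1}\,\sigma(p^l(z))+b_{l+1}.$$
We write $p_v$ for the preactivation of a neuron $v$ in one of the hidden layers $1,\dots,L-1$.

Let $\eta(t)=\log(1+e^t)$, and let $\Phi$ be the standard normal distribution function. Throughout, $\sigma$ has one of three types.

- **Type E:** $\sigma(t)=R(t,e^t)$. Here $R$ is a real rational function that depends on its second argument, and its denominator vanishes at no real point $(t,e^t)$. Examples are tanh, leaky tanh, sigmoid, SiLU, and Mish.
- **Type S:** $\sigma(t)=\kappa_0t+\kappa_1\eta(t)$ with $\kappa_1\ne0$. Examples are softplus and the smooth leaky ReLU.
- **Type G:** $\sigma(t)=t\,\Phi(t)$, which is GELU.

### 3.2 Nonlinear ICA

**Definition 2.** An *ICA model* is a pair $(f,P)$ with the following properties. The distribution $P=P_1\otimes\dots\otimes P_k$ is a product. Each $P_i$ has a density that is positive and continuous on an open interval, possibly unbounded, and zero elsewhere. The map $f$ is an MLP that is injective on an open neighborhood of the support of $P$.

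Injectivity, the standard assumption of ICA, forces $d_l\ge k$ for all $l$. Under this condition, almost every MLP is injective near almost every point, and so forms a model with any sources supported close enough to that point.

If $\sigma'>0$, a nonempty open set of networks is injective on all of $\mathbb R^k$. Indeed,
$$f(z)-f(\tilde z)=W_LD_{L-1}\cdots D_1W_1(z-\tilde z)$$
for positive diagonal matrices $D_l$. By the Cauchy–Binet formula, this product is invertible whenever all $k\times k$ minors of all $W_l$ are positive.

## 4 Results

We first state a local result, and then derive identifiability from it.

### 4.1 Rigidity

Let $f,g\colon\mathbb R^k\to\mathbb R^k$ be MLPs with the same activation. Let $z$ and $\zeta$ be analytic local inverses of $f$ and $g$ on a ball $V$, so that $f(z(x))=g(\zeta(x))=x$. We consider the equation
$$\log\left|\frac{\det Df(z)}{\det Dg(\zeta)}\right|=\sum_{i=1}^k\varphi_i(z_i)+\sum_{j=1}^k\varphi_{k+j}(\zeta_j)\qquad\text{on }V.\tag{1}$$

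**Theorem 4.1.** *Suppose that $L\ge2$, $d_1\ge k+2$, and $d_l\ge k$ for all $l$. Outside a Lebesgue-null set of parameters, depending only on $\sigma$ and $\mathbf d$, the MLP $f$ has the following property. Let $g$ be any MLP of depth at most $L$ such that (1) holds for some continuous functions $\varphi_1,\dots,\varphi_{2k}$. Then there is an affine bijection $\Psi$ with $z=\Psi(\zeta)$ on $V$ and $g=f\circ\Psi$ on $\mathbb R^k$.*

The complete proof occupies Appendices A–D. Here is an outline.

We attach to each network the field generated by its inputs and the transcendental functions evaluated at its neurons. For generic $f$, there are two alternatives. Either all neurons of $f$ are accounted for by those of $g$, or an initial block of $f$ is algebraically independent of $g$, given the output of that block.

In the second case, we consider the complex hypersurface where the Jacobian determinant of the block vanishes. This *fold* exists even when $f$ is injective over the reals. The left side of (1) has a logarithmic singularity along it. Independence makes the fold transverse to the level sets of all $z_i$ and $\zeta_j$, so the right side cannot be singular there. Hence the first alternative holds. Each layer of $f$ then uses up a further layer of $g$, which leaves only an affine map between the two latent spaces.

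### 4.2 Identifiability

**Theorem 4.2.** *Let $f$ be as in Theorem 4.1. Let $(f,P)$ and $(g,Q)$ be ICA models with $f_\#P=g_\#Q$, where $g$ has the same activation and depth at most $L$. Then*
$$g=f\circ\Psi,\qquad P=\Psi_\#Q$$
*for an affine bijection $\Psi$. If at most one $P_i$ is Gaussian, the linear part of $\Psi$ is the product of a permutation matrix and a diagonal matrix.*

*Proof.* Let $S$ and $S'$ be the open boxes on which the densities of $P$ and $Q$ are positive. By injectivity and the rank theorem, the analytic function $\det Df$ is not identically zero. Thus $f$ maps $S\cap\{\det Df\neq0\}$ diffeomorphically onto an open set of full $f_\#P$-measure. The same holds for $g$, so the two images share a ball $V$.

On $V$, the change-of-variables formula gives two continuous versions of the same density. They coincide, and taking logarithms yields (1). Theorem 4.1 provides $\Psi$.

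Let $U\supset\overline S$ be an open set on which $f$ is injective. The connected set $\Psi(S')$ meets $S$. If it were not contained in $\overline S$, it would meet the open set $U\setminus\overline S$. Then $g_\#Q$ would charge $f(U\setminus\overline S)$, which is disjoint from $f(\overline S)$, a contradiction. So $P$ and $\Psi_\#Q$ are both concentrated on $\overline S$. They have the same image under an injective map, and are therefore equal.

The last assertion is the identifiability theorem of linear ICA, applied to $\Psi^{-1}$. It states that an invertible matrix preserving the independence of nondegenerate variables, at most one of them Gaussian, is a scaled permutation (Comon, 1994; Eriksson & Koivunen, 2004). ∎

**Remark 4.1.** Fix $L=2$ and take the union, over all widths, of the networks covered by Theorem 4.1. By Theorem 4.2, this class is identifiable. It is also dense among smooth maps for $C^1$ convergence on compact sets. Indeed, shallow networks are dense (Pinkus, 1999, Theorem 4.1), and removing null sets of parameters does not change their closure.

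### 4.3 Role of the Hypotheses

In both examples below, $\sigma=\tanh$.

**Example 4.3 (One more layer).** Let $f$ be any injective MLP of depth $L$, let $\xi$ be a standard Gaussian vector, and let $O$ be a rotation that is not a signed permutation. Then $s=\tanh(O\xi)$ has independent, non-Gaussian components. The MLP $g=f\circ\tanh\circ\,O$ has depth $L+1$ and satisfies $g(\xi)=f(s)$, although its sources are mixtures of the true ones. The depth bound is therefore sharp.

**Example 4.4 (A narrow first layer).** Let all widths equal $k=2$, with invertible weight matrices. Suppose that $W_1[1,1]W_1[2,1]$ and $W_1[1,2]W_1[2,2]$ have opposite signs, which is an open condition. For Gaussian sources with suitable variances, the two first-layer activations are independent. They serve as sources for the remaining $L-1$ layers, and they are not affine in $s$. So the theorem fails for $d_1=k$. Padding this network with inactive neurons shows that genericity cannot be dropped either.

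Deeper competitors can only confuse sources of a special kind.

**Proposition 4.5.** *Let $f$ and $g$ be MLPs of any depths, widths, and weights satisfying (1). For each $i\le k$, either $z_i$ is locally a function of a single $\zeta_j$, or $\varphi_i$ solves a nontrivial algebraic differential equation on some interval.*

The proof is in Appendix C.

## 5 Conclusions, Limitations, and Future Work

We have shown that a generic MLP makes square nonlinear ICA identifiable, without side information or a parametric model of the sources. Several questions remain.

**Narrow layers and other activations.** We do not settle the case $d_1=k+1$. For $d_1=k$, Example 4.4 uses Gaussian sources and does not exclude a positive result for non-Gaussian ones. Piecewise linear activations lie outside our method.

**Non-injective mixing.** Without injectivity, the observed density is a sum over preimages, and (1) no longer follows.

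**Stability.** Our results concern exact equality of distributions, and give no algorithm or sample bound. By Remark 4.1, networks of growing width approximate the spurious solutions of unrestricted nonlinear ICA. Any stability estimate must therefore depend on the size of the competitor.

# Appendix

## A Transcendence

Let $\mathcal M$ be the fraction field of the complex-valued real-analytic functions on $V$. Transcendence degrees are over $\mathbb C$ unless indicated otherwise.

Let $\Omega$ be the space of Kähler differentials of $\mathcal M$ over $\mathbb C$. The symbol $d$ always denotes this algebraic differential, not the gradient. For a subfield $E\supset\mathbb C$, the span of $dE$ has dimension $\operatorname{trdeg}E$.

We use the following lemma of Ax (1971), in the form of Rosenlicht (1976, Proposition 4).

> If $\lambda_1,\dots,\lambda_n\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum_j\lambda_j\,du_j/u_j+dw=0$ with $u_j\in\mathcal M^\times$ and $w\in\mathcal M$, then all $u_j$ and $w$ are constant.

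### A.1 Atoms

An *atom* is a pair $(y,e^y)$, called exponential, or a pair $(y,\Phi(y))$, called Gaussian, where $y\colon V\to\mathbb R$ is analytic. Its *form* is, respectively,
$$\omega(y)=\frac{d(e^y)}{e^y}-dy\qquad\text{or}\qquad d\Phi(y)-\Phi'(y)\,dy .$$
Its *class* lies in the direct sum of two $\mathbb Q$-vector spaces.

- The class of an exponential atom is $y$, in the space of analytic functions modulo constants.
- The class of a Gaussian atom is the symbol $\{\pm y\}$, in the free $\mathbb Q$-vector space on nonconstant functions up to sign. It is zero if $y$ is constant.

**Proposition A.1.** *Let $x$ be any analytic coordinate system on $V$. If $n$ atoms have linearly independent classes, then their forms, together with $dx_1,\dots,dx_k$, are linearly independent over $\mathcal M$. Hence a field containing $\mathbb C(x)$ and the entries of these atoms has transcendence degree at least $k+n$.*

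*Proof.* The derivations $\partial/\partial x_i$ pair to zero with the form of every atom. So it suffices to show that the $n$ forms are independent.

For $\partial=\partial/\partial x_i$, the Lie derivative on $\Omega$ is $a\,db\mapsto(\partial a)\,db+a\,d(\partial b)$. Call a form *flat* if all $k$ Lie derivatives kill it. Flat forms that are independent over $\mathbb C$ are independent over $\mathcal M$: normalize a shortest relation to have one coefficient equal to $1$, and differentiate it.

*Exponential atoms.* The form $\omega(y)$ is flat, additive in $y$, and zero for constant $y$. Suppose that $\sum_ic_i\,\omega(y_i)=0$ with $c_i\in\mathbb C$, where the $y_i$ have independent classes. Write $c_i=\sum_jn_{ij}\lambda_j$, with integers $n_{ij}$ and $\mathbb Q$-independent $\lambda_j$. By Ax's lemma, each $\exp(\sum_in_{ij}y_i)$ is constant. Hence all $n_{ij}$ vanish.

*Gaussian atoms.* Let $\mathcal W$ be the complex span of all forms $\omega(y)$. Let $y_1,\dots,y_n$ be nonconstant and distinct up to sign, and set
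$$u_i=\Phi'(y_i),\qquad\omega_i=\omega(-y_i^2/2)=\frac{du_i}{u_i}+y_i\,dy_i,\qquad\chi_i=d\Phi(y_i)-u_i\,dy_i-\Phi(y_i)\,\omega_i .$$
Both $d\Phi(y_i)-u_i\,dy_i$ and $\Phi(y_i)\omega_i$ have Lie derivative $u_i(\partial y_i)\,\omega_i$, so $\chi_i$ is flat. It remains to show that the $\chi_i$ are independent over $\mathbb C$ modulo $\mathcal W$.

Otherwise, take a shortest relation $\sum_ic_i\chi_i=w\in\mathcal W$, relabeled so that all $c_i\ne0$. The forms in $\mathcal W$ are closed, while $d\chi_i=\omega_i\wedge\chi_i$. Taking the exterior derivative and eliminating $\chi_1$ gives
$$\omega_1\wedge w+\sum_{i>1}c_i\,(\omega_i-\omega_1)\wedge\chi_i=0 .$$
By minimality and flatness, the $\chi_i$ with $i>1$ are independent modulo $\mathcal M\mathcal W$. Hence $\omega_i=\omega_1$ for all $i$, and $w=c_0\omega_1$ with $c_0\in\mathbb C$.

Put $t=y_1$. By the exponential case, $y_i^2-t^2$ is constant, and this constant is nonzero for $i>1$. In particular, $u_i/u_1$ is constant. For $Y=(c_0+\sum_ic_i\Phi(y_i))/u_1$, the relation becomes
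$$dY-tY\,dt=\sum_ic_i\frac{u_i}{u_1}\,dy_i .$$
Thus $dY$ is a multiple of $dt$, so $Y$ is algebraic over $\mathbb C(t)$. For $i>1$, the element $dy_i/dt=t/y_i$ has trace zero over $\mathbb C(t)$. The normalized trace $Y_0\in\mathbb C(t)$ of $Y$ therefore satisfies
$$Y_0'-tY_0=c_1\ne0.$$
A pole of $Y_0$ would give a pole on the left. A nonzero polynomial $Y_0$ would give a left side of positive degree. This is a contradiction. ∎

### A.2 The Field of a Network

A neuron with preactivation $p$ carries the following atoms $\alpha$, with forms $\omega_\alpha$ and associated functions $\tau_\alpha$.

| Type | Atoms | $\tau_\alpha(t)$ |
|---|---|---|
| E | $(p,e^p)$ | $e^t\,(\partial_2R)(t,e^t)$ |
| S | $(p,e^p)$ and $(\eta(p),1+e^p)$ | $\kappa_1\eta'(t)$ and $-\kappa_1$ |
| G | $(-p^2/2,e^{-p^2/2})$ and $(p,\Phi(p))$ | $0$ and $t$ |

In each case, direct substitution gives
$$d\sigma(p)=\sigma'(p)\,dp+\sum_\alpha\tau_\alpha(p)\,\omega_\alpha.\tag{2}$$

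We view the preactivations of $f$ as functions on $V$ through $z$. Let $K_f\subset\mathcal M$ be generated over $\mathbb C(z)$ by the entries of the atoms of $f$, and let $A_f$ be the span of their classes. Define $K_g\supset\mathbb C(\zeta)$ and $A_g$ likewise.

The field $K_f$ contains $x$ and $Df$, and is stable under $\partial_i:=\partial/\partial z_i$. Hence it is stable under the $\partial/\partial x_j$. The same holds for $K_g$. So the compositum $K=K_fK_g$ is stable under all these derivations.

Order the atoms of a network layer by layer. Within a layer, list the first atoms of all neurons before the second ones.

**Lemma A.2.** *The inputs of a network and the entries of an initial segment of its atoms generate a field of transcendence degree $k+\dim A$, where $A$ is the span of the classes in the segment.*

*Proof.* When an atom is adjoined, one of its entries is already present, so the degree rises by at most one. If its class lies in the span of the earlier classes, both entries are already algebraic. For Gaussian atoms, this uses $\Phi(-y)=1-\Phi(y)$. This proves the upper bound, and Proposition A.1 gives the lower bound. ∎

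## B Generic Networks

Assume the hypotheses of Theorem 4.1 on $\mathbf d$. Let $\ell\in\{2,\dots,L\}$ be the first positive index with $d_\ell=k$. The layers $1,\dots,\ell-1$ form the *head* of $f$, and they all have width greater than $k$. The remaining hidden layers, if any, form the *tail*. We write $h=p^\ell\colon\mathbb R^k\to\mathbb R^k$ for the output of the head.

### B.1 Rank Conditions

Let $\mathcal N$ index the atoms of $f$, and let $y_\alpha$ be the first entry of $\alpha$. For $r,c\in\mathbb Q^{\mathcal N}$, set
$$y_r=\sum_\alpha r_\alpha y_\alpha=\sum_v\psi_{r,v}(p_v),\qquad\tau_{c,v}=\sum_{\alpha\text{ at }v}c_\alpha\tau_\alpha .$$
By the table, the univariate function $\psi_{r,v}$ is nonconstant whenever $r$ has a nonzero coordinate at $v$. We call $c$ *active at $v$* if $\tau_{c,v}\not\equiv0$. Our first condition is:

**(G1)** The function $y_r$ is nonconstant for every $r\ne0$.

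Under (G1), the classes of the atoms of $f$ are independent. For the Gaussian atoms, note that $p_v$ and $p_v\pm p_w$ have the form $y_r$. We may thus identify $A_f$ with $\mathbb Q^{\mathcal N}$.

By Appendix A, the $dz_i$ and $\omega_\alpha$ are then a basis of the differentials of $K_f$. The dual basis of derivations consists of the $\partial_i$ and of further derivations $\delta_\alpha$. For $\delta_c=\sum_\alpha c_\alpha\delta_\alpha$, equation (2) gives
$$\delta_cz=0,\qquad\delta_c\,\sigma(p_v)=\sigma'(p_v)\,\delta_cp_v+\tau_{c,v}(p_v).\tag{3}$$
Similarly, $\delta_c\psi_{r,v}(p_v)$ equals $\psi_{r,v}'(p_v)\,\delta_cp_v$ plus a fixed analytic function of $p_v$.

For $w_1,\dots,w_{k+1}\in K_f$, let $\Delta_c(w_1,\dots,w_{k+1})$ be the determinant with rows $(\partial_1w_j,\dots,\partial_kw_j,\delta_cw_j)$. The remaining conditions are:

**(G2)** If $c$ is active at a neuron of layers $1,\dots,l$, then $\delta_cp^{l+1}\ne0$.

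**(G3)** If $c$ is active at some neuron and $r$ has a nonzero coordinate in the head, then $\Delta_c(x_1,\dots,x_k,y_r)\ne0$.

**(G4)** In type S, the column space of $W_1$ contains no nonzero rational vector. Moreover, $W_{l+1}n$ is not a rational vector for any nonzero $n\in\kappa_0\mathbb Q^{d_l}+\kappa_1\mathbb Q^{d_l}$.

**Lemma B.1.** *Conditions (G1)–(G4) hold for almost all $\theta$.*

*Proof.* Since $d_1>k$, condition (G4) excludes countably many proper algebraic sets.

For the other conditions, evaluate at $z=0$. The recursions above express the relevant quantities as analytic functions of $\theta$. There are countably many pairs $(r,c)$, so it suffices to show that none of these functions vanishes identically.

Choose numbers $t_v$ at which $\sigma'$, $\psi'_{r,v}$, and $\tau_{c,v}$ are nonzero, except where the function is identically zero. For any weight matrices, choose the biases so that $p_v(0)=t_v$. For layer $l$, define
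$$D_l=\operatorname{diag}(\sigma'(t_v)),\qquad\mu_l=(\psi'_{r,v}(t_v))_v,\qquad u_l=D_l^{-1}(\tau_{c,v}(t_v))_v,$$
where $\mu_l$ is a row and $u_l$ is a column. Set $D_0=I$ and $T_{ji}=W_jD_{j-1}\cdots W_{i+1}D_i$ for $j>i$. Then
$$\nabla y_r=\sum_j\mu_jT_{j0},\qquad\delta_cp^j=\sum_{1\le i<j}T_{ji}u_i,\qquad\delta_cy_r=\mu_*+\sum_j\mu_j\,\delta_cp^j,$$
where $\mu_*$ does not depend on the weight matrices. In each of the first two sums, the terms have distinct multidegrees in $(W_1,\dots,W_L)$. This proves (G1) and (G2).

For (G3), the Schur complement formula gives
$$\frac{\Delta_c(x,y_r)}{\det T_{L0}}=\mu_*+\sum_{i,j}\Gamma_{ij},\qquad\Gamma_{ij}=\mathbf 1_{i<j}\,\mu_jT_{ji}u_i-\mu_jT_{j0}T_{L0}^{-1}T_{Li}u_i .$$
The term $\Gamma_{ij}$ is homogeneous of degree $\mathbf 1_{l\le j}-\mathbf 1_{l\le i}$ in $W_l$. For $i\ne j$, no other term has the same multidegree.

Fix a head layer $j$ with $\mu_j\ne0$. Each $T_{ba}$ can be made equal to any matrix of rank at most $k$, and to any matrix of rank $k+1$ if $a$ and $b$ lie in the head. In particular, $\Pi=T_{j0}T_{L0}^{-1}T_{Lj}$ can be any projection of rank $k$ in $\mathbb R^{d_j}$. At least one of the following cases occurs.

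- *Some $i>j$ has $u_i\ne0$.* Choose $T_{j0}$ and $T_{Li}$ of rank $k$, with $\mu_jT_{j0}\ne0$ and $T_{Li}u_i\ne0$. By varying $T_{ij}$, we can make $T_{L0}$ any invertible matrix. Hence $\Gamma_{ij}\not\equiv0$.
- *Some $i<j$ has $u_i\ne0$.* Then $\Gamma_{ij}=\mu_j(I-\Pi)a$, where $a=T_{ji}u_i$. The head has widths greater than $k$, so we can arrange that $\mu_ja\ne0$ and that $a$ and the columns of $T_{j0}$ are independent. Choose $T_{Lj}$ with $T_{Lj}T_{j0}=I$ and $T_{Lj}a=0$. Then $\Gamma_{ij}=\mu_ja\ne0$.
- *Only $u_j$ is nonzero.* The part of multidegree zero is $\mu_*-\mu_j\Pi u_j$. Since $0<k<d_j$, the vector $\Pi u_j$ can be any vector that is not parallel to $u_j$. So this part is nonconstant.

In all cases, the determinant is not identically zero. ∎

### B.2 The Fold

Let $K_{\rm head}$ be generated over $\mathbb C(z)$ by the entries of the atoms of the head. Let $J=\det Dh$, let $\Lambda$ be the adjugate of $Dh$, and put $\rho=\Lambda_{12}/\Lambda_{11}$. On the hypersurface $J=0$, the rows of $\Lambda$ are normal to the image of $Dh$, and $\rho$ records a slope of this normal.

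**Lemma B.2.** *For almost all $\theta$, there is a discrete valuation ring $\mathcal O_0\supset\mathbb C[z,h]$ with fraction field $K_{\rm head}$ and uniformizer $J$, stable under all $\partial_i$, such that:*

1. *the elements $\Lambda_{11}$, $\partial_1J,\dots,\partial_kJ$, and $\sum_i\Lambda_{i1}\partial_iJ$ are units;*
2. *the residues of $h_1,\dots,h_k,\rho$ are algebraically independent over $\mathbb C$.*

*Proof.* **Reduction to one point.** Each atom of the head contributes one generator of $K_{\rm head}$, namely $e^p$, $\eta(p)$, $e^{-p^2/2}$, or $\Phi(p)$. Replace these generators by indeterminates $\gamma$. The network recursion expresses $h$ as a rational function of $(\theta,z,\gamma)$, and $\partial_i,\delta_\alpha$ as rational vector fields.

All of these are regular on a Zariski-open set containing the *true points*, at which $\theta$ and $z$ are real and $\gamma$ takes its true value. Under (G1), fixing $\theta$ identifies $K_{\rm head}$ with $\mathbb C(z,\gamma)$.

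Let $Z$ be the set of complex points of this open set at which:

- $J=0$;
- the elements listed in item 1 are nonzero;
- the map $(J,\rho,h)$ has rank $k+2$ in the variables $(z,\gamma)$.

Suppose that $Z$ is nonempty. By the implicit function theorem, its projection to $\theta$ has nonempty interior. This projection is constructible by Chevalley's theorem, so it contains almost every real $\theta$.

For such a $\theta$, take a point of $Z$ above it. The hypersurface $J=0$ in $(z,\gamma)$-space is smooth there, and $(h,\rho)$ has rank $k+1$ on it. Let $\mathcal O_0$ be the local ring of the irreducible component through this point. It has all the stated properties. It remains to find one point of $Z$.

**Perturbed activations.** For a first-layer neuron $v$, let $\alpha$ be its first atom in types E and S, and its second atom in type G. The function $\tau=\tau_\alpha$ is nonconstant. In type E, this holds because $t$ and $e^t$ are algebraically independent, and no rational function of $(t,u)$ satisfies $u\,\partial_uR=\text{const}\neq0$. For the same reason, $\sigma$ is not affine.

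In all three types, $\delta_\alpha\sigma(p_v)=\tau(p_v)$ and $\delta_\alpha\sigma'(p_v)=\tau'(p_v)$. At every other neuron, $\delta_\alpha$ obeys the ordinary chain rule. Now replace the activation of each first-layer neuron by $\sigma_v=\sigma+\varepsilon_v\tau$. At true points, $\delta_\alpha$ acts on $h$ and $Dh$ as $\partial/\partial\varepsilon_v$ at $\varepsilon=0$. We may therefore check the rank condition in the variables $\varepsilon$.

**A point of $Z$.** Suppose first that $\ell=2$. Choose $t_0$ at which $\sigma',\sigma'',\tau,\tau'$ are all nonzero. Using $k+2$ neurons, set
$$h_i=\sigma_i(t_0+z_i)+a_i\,\sigma_0(t_0+w^\top z)+a_i'\,\sigma_{k+1}(t_0),\qquad a_i=i,\quad w_i=-\frac1{ki},$$
with $a'$ to be chosen. Put $\lambda_i=\sigma_i'(t_0+z_i)$ and $\lambda_0=\sigma_0'(t_0+w^\top z)$. Then
$$Dh=\operatorname{diag}(\lambda_1,\dots,\lambda_k)+\lambda_0\,aw^\top,\qquad J=\lambda_1\cdots\lambda_k\Big(1-\frac{\lambda_0}{k}\sum_{i=1}^k\frac1{\lambda_i}\Big).$$
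At $z=0$ and $\varepsilon=0$, we obtain
$$J=0,\qquad\Lambda=-\sigma'(t_0)^{k-1}aw^\top,\qquad\partial_iJ=\sigma'(t_0)^{k-1}\sigma''(t_0)\,\frac{1+1/i}{k}.$$
So the elements in item 1 are nonzero.

Along $J=0$, the left kernel of $Dh$ is spanned by $(w_i/\lambda_i)_i$, so $\rho=w_2\lambda_1/(w_1\lambda_2)$. The directions $(\varepsilon_0,\dots,\varepsilon_k)$ that preserve $J$ and $\rho$ to first order thus form the $(k-1)$-dimensional space
$$H=\Big\{\varepsilon_0=\tfrac1k\textstyle\sum_{i=1}^k\varepsilon_i,\ \ \varepsilon_1=\varepsilon_2\Big\}.$$
On $H$, the derivative of $h$ is $\tau(t_0)(\varepsilon_i+i\,\varepsilon_0)_i$. It is injective, because $\varepsilon_i=-i\varepsilon_0$ and $\varepsilon_1=\varepsilon_2$ force $\varepsilon=0$. Choose $a'$ outside its image. The variable $\varepsilon_{k+1}$ moves $h$ along $a'$ and fixes $J$ and $\rho$. Hence $(J,\rho,h)$ has rank $k+2$.

For $\ell>2$, let each further layer of the head apply the map
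$$t\mapsto\frac{\sigma(t_0+\iota t)-\sigma(t_0)}{\iota\,\sigma'(t_0)}$$
to the $k$ coordinates. This map tends to the identity, locally in $C^2$, as $\iota\to0$. The zero of $J$ persists at a nearby $z$, since $\partial_1J\ne0$. The other conditions are open. ∎

## C Sums of Univariate Functions

Let $K\subset\mathcal M$ be a field containing $\mathbb C$ and stable under the $\partial_i$. Let $y_1,\dots,y_M\in K$ be real analytic submersions on $V$, and let $G\in K$ be real analytic and nowhere zero. We study the equation
$$\log|G|=\sum_{m=1}^M\varphi_m(y_m),\qquad\varphi_m\text{ continuous}.\tag{4}$$
If two of the $y_m$ have proportional gradients, one is a function of the other on a smaller ball, and we merge their terms. Shrinking $V$ does not change $K$. So we assume that the gradients are pairwise non-proportional.

Let $\mathcal D$ be the space of distributions defined on dense open subsets of $V$, where two are identified if they agree on such a subset. It is a $K$-vector space containing $K$, and the $\partial_i$ act on it by the Leibniz rule. Since $y_m$ is a submersion, the pullbacks $\varphi_m^j:=\varphi_m^{(j)}\circ y_m$ are defined in $\mathcal D$. They satisfy $\partial_i\varphi_m^j=(\partial_iy_m)\,\varphi_m^{j+1}$.

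**Lemma C.1.** *For each $m$, there are $n_m\ge0$ and $b,a_j\in K$ such that*
$$\varphi_m^{n_m}=b+\sum_{j<n_m}a_j\varphi_m^j.\tag{5}$$
*Moreover, every $X\in\sum_iK\partial_i$ with $Xy_m=0$ kills $b$ and all $a_j$.*

*Proof.* Consider finite relations $\sum_{n,j}a_{n,j}\varphi_n^j\in K$ with coefficients in $K$, in which some $a_{m,j}$ is nonzero. Differentiating (4) gives one.

Suppose that an index $n\ne m$ occurs in such a relation. Choose $X$ with $Xy_n=0$ and $Xy_m\ne0$. Divide the relation by a nonzero $a_{n,j}$ and apply $X$. The number of nonzero coefficients with index $n$ drops, and no absent index appears. The highest-order term with index $m$ gives rise to a nonzero term of the next order. By iterating, we eliminate all indices other than $m$.

Let $n_m$ be minimal such that (5) holds. Then $1,\varphi_m^0,\dots,\varphi_m^{n_m-1}$ are independent over $K$. If $Xy_m=0$, applying $X$ to (5) gives $0=Xb+\sum_j(Xa_j)\varphi_m^j$. This proves the last claim. ∎

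**Lemma C.2.** *Let $\mathcal O\supset\mathbb C[y_1,\dots,y_M]$ be a discrete valuation ring with fraction field $K$ and uniformizer $\pi$, stable under all $\partial_i$. Suppose that for each $m$ there is $X_m\in\sum_i\mathcal O\partial_i$ with $X_my_m=0$ and $X_m\pi\in\mathcal O^\times$. Then (4) implies that $G\in\mathcal O^\times$.*

*Proof.* For a unit $u$ and an integer $n\ne0$, we have
$$X_m(\pi^nu)=\pi^{n-1}(n\,u\,X_m\pi+\pi X_mu).$$
So $X_m$ lowers every nonzero valuation by exactly one. In particular, all elements of $K$ killed by $X_m$ lie in $\mathcal O$. This applies to the coefficients in (5). Therefore the finitely generated $\mathcal O$-module
$$N=\mathcal O+\sum_m\sum_{j<n_m}\mathcal O\,\varphi_m^j\ \subset\ \mathcal D$$
is stable under all $\partial_i$ and contains $\log|G|$.

If $G$ has nonzero valuation, then $X_1^n\log|G|\in N\cap K$ has valuation $-n$ for every $n\ge1$. But $N\cap K$ is finitely generated, since $\mathcal O$ is Noetherian. Its valuations are thus bounded below, a contradiction. ∎

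*Proof of Proposition 4.5.* Take $K=K_fK_g$. If the gradient of $z_i$ is proportional to that of some $\zeta_j$, the first alternative holds. Otherwise, the term $\varphi_i(z_i)$ is not merged with any other.

On a small box, (5) is then a linear differential equation for $\varphi_i$ with analytic coefficients depending only on $z_i$. So $\varphi_i$ is analytic there. All its derivatives lie in $K(\varphi_i^0,\dots,\varphi_i^{n_i-1})$, which has finite transcendence degree. They are therefore algebraically dependent. ∎

## D Proof of Theorem 4.1

Fix $\theta$ satisfying Lemmas B.1 and B.2. Let $g$ have depth $L'\le L$ and preactivations $q_w$. For $0\le m<L'$, let $K^m\supset\mathbb C(\zeta)$ and $A^m$ be the field and the span of classes given by the first $m$ layers of $g$. Set $B^m=A_f\cap A^m\subset\mathbb Q^{\mathcal N}$.

The space $B^m$ has a basis consisting of classes of *shared atoms*, meaning atoms with both entries in $K_f\cap K^m$. To see this, note that $B^m$ is the direct sum of an exponential and a Gaussian part. The Gaussian part is spanned by the symbols for which $p_v=\pm q_w$. In the exponential part, every class has a multiple that is an integer combination of classes of atoms, both for $f$ and for $g$. The shared atom with class $r$ has first entry $y_r$ and form $\sum_\alpha r_\alpha\omega_\alpha$.

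**Lemma D.1.**

1. *If a neuron $v$ of $f$ has an atom whose class is not in $A^m$, then some $c\in\mathbb Q^{\mathcal N}$ orthogonal to $B^m$ is active at $v$.*
2. *If $c$ is orthogonal to $B^m$, then $\Delta_c$ vanishes on any $k+1$ elements of $K_f\cap K^m$.*

*Proof.* For the first claim, choose $c\perp B^m$ with a nonzero coordinate at the given atom. In types E and S, the $\tau_\alpha$ at $v$ are linearly independent, so $c$ is active. In type G, we may assume that the given atom is the Gaussian one, since $p_v=\pm q_w$ would put both classes in $A^m$. Again, $c$ is active.

For the second claim, let $E=K_f\cap K^m$. By Proposition A.1 and Lemma A.2,
$$\operatorname{trdeg}E\le\operatorname{trdeg}K_f+\operatorname{trdeg}K^m-\operatorname{trdeg}K_fK^m\le k+\dim B^m .$$
The $K_f$-span of $dE$ contains $\dim B^m$ independent forms of shared atoms. These pair to zero with $\partial_1,\dots,\partial_k,\delta_c$. Hence the pairing of $dE$ with these $k+1$ derivations has rank at most $k$. ∎

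### D.1 The Competitor Accounts for Every Atom

**Proposition D.2.** *Equation (1) implies that $A_f\subset A_g$.*

*Proof.* Suppose that $B:=A_f\cap A_g\ne A_f$.

**Step 1: independence.** By Lemma D.1, some $c\perp B$ is active, and $\Delta_c(x,y_r)=0$ for the class $r$ of every shared atom. By (G3), all these classes are supported on the tail.

Let $K_{\rm tail}$ be generated over $\mathbb C(h)$ by the entries of the atoms of the tail, and put $F=K_{\rm tail}K_g$. The functions $h_1,\dots,h_k$ are local coordinates, and $F$ is stable under the $\partial/\partial h_j$. Let $n_{\rm head}$ and $n_{\rm tail}$ count the atoms of the head and the tail.

We have $\operatorname{trdeg}K_{\rm tail}\le k+n_{\rm tail}$. The field $K_{\rm tail}\cap K_g$ contains $x$ and the entries of the shared atoms, so its transcendence degree is at least $k+\dim B$. Hence
$$\operatorname{trdeg}F\le k+n_{\rm tail}+\dim A_g-\dim B .$$
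On the other hand, for $K=K_fK_g=K_{\rm head}F$, Proposition A.1 gives
$$\operatorname{trdeg}K\ge k+n_{\rm head}+n_{\rm tail}+\dim A_g-\dim B .$$
Thus $\operatorname{trdeg}(K/F)\ge n_{\rm head}=\operatorname{trdeg}(K_{\rm head}/\mathbb C(h))$. Consequently, a transcendence basis $\beta$ of $F$ over $\mathbb C(h)$ remains algebraically independent over $K_{\rm head}$.

**Step 2: extending the valuation.** Let $\mathcal O_1$ be the localization of the polynomial ring $\mathcal O_0[\beta]$ at the prime ideal $(J)$. It is a discrete valuation ring, and the residues of $h,\rho,\beta$ are algebraically independent. In particular, $\mathcal O_1$ contains the field $\mathbb C(h,\beta)$.

Write $F=\mathbb C(h,\beta)(\vartheta)$. The minimal polynomial of $\vartheta$ over $\mathbb C(h,\beta)$ has a discriminant that is a unit of $\mathcal O_1$. The same then holds for its monic factors over $K_{\rm head}(\beta)$. Hence $\mathcal O_1[\vartheta]$ is the integral closure of $\mathcal O_1$ in $K$, and it is unramified.

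Localizing it at a maximal ideal gives a discrete valuation ring $\mathcal O$ with fraction field $K$ and uniformizer $J$. This ring contains $F$, and the residue of $\rho$ is transcendental over $F$.

The ring $\mathcal O$ is a localization of $\mathcal O_0[F]$. The derivation $\partial_i=\sum_j(\partial_ih_j)\,\partial/\partial h_j$ maps both $\mathcal O_0$ and $F$ into $\mathcal O$. So $\mathcal O$ is stable under $\partial_i$.

**Step 3: transversality.** We construct the derivations required by Lemma C.2. For $z_i$, take $\partial_{i'}$ with $i'\ne i$. By Lemma B.2, $\partial_{i'}J$ is a unit.

For $\zeta_j\in F$, choose $(Y_1,Y_2)\in F^2\setminus\{0\}$ with $Y_1\,\partial\zeta_j/\partial h_1+Y_2\,\partial\zeta_j/\partial h_2=0$. Set
$$X=J\Big(Y_1\frac{\partial}{\partial h_1}+Y_2\frac{\partial}{\partial h_2}\Big)=\sum_i(\Lambda_{i1}Y_1+\Lambda_{i2}Y_2)\,\partial_i .$$
Then $X\zeta_j=0$. Modulo $J$, the matrix $\Lambda$ has rank one, so $\Lambda_{i2}\equiv\rho\Lambda_{i1}$. Therefore
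$$XJ\equiv(Y_1+\rho Y_2)\sum_i\Lambda_{i1}\partial_iJ\pmod J .$$
The first factor is nonzero because the residue of $\rho$ is not in $F$. The second is a unit by Lemma B.2.

Lemma C.2, applied to (1), now shows that $G=\det Df/\det Dg$ is a unit of $\mathcal O$. However,
$$G=J\cdot\frac{\det(\partial x/\partial h)}{\det Dg}\in J\cdot F^\times$$
has valuation one. This is a contradiction. ∎

### D.2 Counting Layers

By Proposition D.2, for $1\le l\le L-1$ there is a least index $m_l$ such that $A^{m_l}$ contains the classes of all atoms in layers $1,\dots,l$ of $f$. These classes are nonzero, so $m_l\ge1$.

**Lemma D.3.** *Let $m=m_l$. Every preactivation in layers $1,\dots,l$ of $f$ lies in $K^{m-1}$. If $m=1$, it is an affine function of $\zeta$.*

*Proof.* Both assertions hold for the preactivations $q_w$ in layers $1,\dots,m$ of $g$. In type E, each $p_v$ is a rational combination of these plus a constant. In type G, we have $p_v=\pm q_w$.

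In type S, let $A^-$ be spanned by $A^{m-1}$ and the classes of the $q_w$ in layer $m$. Both assertions hold for every function whose class lies in $A^-$. Among the functions $\eta(q_w)$ in layer $m$, choose $\eta_1,\dots,\eta_n$ whose classes form a basis of $A^m/A^-$. By Proposition A.1 and Lemma A.2, they are algebraically independent over $K^{m-1}$.

Each $p_v$ and $\eta(p_v)$ in layers $1,\dots,l$ is a rational combination of the $\eta_j$ plus a function with class in $A^-$. Fix $j$, and let $r_i,r_i'\in\mathbb Q^{d_i}$ be the coefficients of $\eta_j$ in $p^i$ and $\eta(p^i)$. Comparing coefficients shows that $r_1$ lies in the column space of $W_1$, and that
$$r_{i+1}=W_{i+1}(\kappa_0r_i+\kappa_1r_i')\qquad(i<l).$$
By (G4), all $r_i$ vanish. So each $p_v$ has its class in $A^-$. ∎

*Proof of Theorem 4.1.* Since $Df$ is invertible on $z(V)$, the matrix $W_1$ has rank $k$. Thus $z$ is an affine function of $p^1$.

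We claim that $m_l<m_{l+1}$ for $l\le L-2$. Suppose instead that both equal $m$. By Lemma D.3, the field $K^{m-1}$ contains $z$ and all entries of $p^{l+1}$. By the minimality of $m_l$ and Lemma D.1, some $c\perp B^{m-1}$ is active in layers $1,\dots,l$. The same lemma gives
$$\delta_cp_v=\Delta_c(z_1,\dots,z_k,p_v)=0$$
for every neuron $v$ of layer $l+1$. This contradicts (G2). Hence
$$1\le m_1<\dots<m_{L-1}\le L'-1\le L-1,$$
which forces $m_1=1$.

By Lemma D.3, $p^1$ is affine in $\zeta$, and therefore $z=\Psi(\zeta)$ for an affine map $\Psi$. This map is invertible, since $z$ and $\zeta$ are both coordinate systems. Finally, the analytic maps $g$ and $f\circ\Psi$ agree on the open set $\zeta(V)$, and hence on all of $\mathbb R^k$. ∎
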